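# The Optimal Order of Convergence of Sketched Newton Methods for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a method for equality-constrained nonconvex optimization can converge when it sees second derivatives only through random sketches. AdaSketch-Newton (Hong et al., 2023) converges globally almost surely, but its superlinear rate requires more and more sketches per iteration. We add a local phase that draws *one* Gaussian sketch per iteration. With $n$ variables and sketch size $d<n$, the resulting method keeps the global guarantee and converges locally with order $\tau_p$, the positive root of $\tau^{p+1}=\tau^p+1$, where $p=\lfloor n/(d+1)\rfloor$. Neither bounded multipliers nor third derivatives are assumed. We then prove that this order is *exactly optimal*: if the constraints leave more than $p$ degrees of freedom, no randomized method using Gaussian sketches does better, whatever its memory and arithmetic. A second lower bound covers analytic problems and adaptively chosen sketches.

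## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are $C^2$ and $m<n$. Let $z=(x,\lambda)$ and $\mathcal L(z)=f(x)+\lambda^Tc(x)$. Sequential quadratic programming (SQP) applies Newton's method to the KKT equation $\nabla\mathcal L(z)=0$. Its main expense is handling the matrix $\Gamma=\nabla^2\mathcal L$.

Hong, Na, Mahoney and Kolar (2023) reduce this expense with a linear solver whose steps use products $\Gamma S$, for random $S\in\mathbb R^{(n+m)\times d}$. They prove that the KKT residual of their method, AdaSketch-Newton, tends to zero almost surely (their Theorem 3.10). For $C^3$ data, the local rate is linear (Theorem 4.3), and it is superlinear if the solver's relative tolerance tends to zero (Corollary 4.4).

However, the solver converges linearly and restarts at every iterate, so a tighter tolerance is paid for with more sketches. Measured per sketch, both guarantees are linear. We ask for the best rate that any method can obtain per sketch.

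### 1.1 Main Results

A *query* at $z=(x,\lambda)$ returns $f$, $c$ and their first derivatives at $x$, together with $S$ and $\Gamma(z)S$. The query is *Gaussian* if $S$ is a fresh standard Gaussian matrix, drawn after $z$ is chosen. It is *adaptive* if the method chooses $S$ together with $z$. Unless stated otherwise, $1\le d<n$, and we define
$$p=\Big\lfloor \frac n{d+1}\Big\rfloor,\qquad \tau_p^{\,p+1}=\tau_p^{\,p}+1,\quad \tau_p>1. \tag{2}$$

First, we give a method, **SecantSketch-Newton**, that converges globally under weaker assumptions than those of Hong et al. (Theorem 3.6). Near a regular KKT point it eventually makes one Gaussian query per iteration and converges with order $\tau_p$ (Theorem 4.3). Accuracy $\epsilon$ then costs
$$\frac{\log\log(1/\epsilon)}{\log\tau_p}+O(1)$$
sketches, in place of order $\log(1/\epsilon)$. Each of these iterations takes the same order of arithmetic as one dense sketching step of AdaSketch-Newton.

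Second, if $n-m>p$, no method making Gaussian queries has order above $\tau_p$ (Theorem 5.1). Thus even the constant $1/\log\tau_p$ is optimal. The condition holds for every $d$ when $m<n/2$.

Third, we bound the order of every method making adaptive queries, on problems with an entire objective (Theorem 5.3). When $m=o(n)$ and $n/d\to\infty$, adaptivity and analyticity together save only a factor $1+o(1)$ in the number of queries.

### 1.2 Related Literature

**Constrained optimization.** AdaSketch-Newton builds on the sketch-and-project solver of Gower and Richtárik (2015). Berahas et al. (2024) analyze global and local convergence of line-search SQP, including an inexact variant. Smee and Roosta (2026) give global complexity bounds for an inexact primal-dual Newton method. Dimou and O'Neill (2026) combine global complexity bounds with local quadratic convergence. The local rates in this literature are measured per outer iteration, not per sketch.

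**Secant and quasi-Newton methods.** Our local phase adapts classical ideas. The sequential secant method of Wolfe (1959) has R-order $\tau_n$ when its points stay in general position (Ortega and Rheinboldt, 1970). Polak (1974) and Gragg and Stewart (1976) gave safeguarded versions. The same sliding-window argument, applied to sketches alone, gives order $\tau_{\lceil n/d\rceil-1}$. We use both sources of information, which for $d=1$ and large $n$ roughly halves the number of queries.

Reusing a Hessian for $j$ steps (Shamanskii, 1967; Brent, 1973; Doikov et al., 2023) gives order $(j+1)^{1/(p+j)}$ per query if rebuilding it costs $p$ extra queries. For the best $j$, this has the right leading behavior as $p\to\infty$. It is nevertheless always below $\tau_p$, because $\tau_p^{p+j}=\tau_p^{p+j-1}+\tau_p^{j-1}$ implies $\tau_p^{p+j}>j+1$. Randomized quasi-Newton methods (Lin et al., 2022; Liu et al., 2023) have guarantees of the form $\exp(-\Omega(k^2))$ after $k$ steps, which correspond to order one.

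**Lower bounds.** In one variable, Brent et al. (1973) found optimal orders of convergence, and Novak et al. (1995) proved $\log\log(1/\epsilon)$ lower bounds under Gaussian priors. In several variables, Brent (1973) raised the question of the best possible efficiency. Woźniakowski (1975) and Jankowska (1979) studied the order attainable from prescribed information.

We borrow two devices from that literature: Gaussian priors, and perturbations that vanish at earlier evaluation points. The added difficulty is that an arbitrary method may place its points degenerately and may exploit the symmetry of the Hessian. We know of no earlier sharp bound for such methods. Recent gradient–Hessian tradeoffs (Adil et al., 2025; Wu et al., 2026) concern global complexity, which is polynomial in $1/\epsilon$.

**Notation.** Norms are Euclidean or operator norms. We write $H=\nabla_x^2\mathcal L$, $G$ for the Jacobian of $c$, and $J=\binom HG$ for the first $n$ columns of $\Gamma$. The first $n$ rows of a sketch $S_k$ form $U_k$. The orthogonal projector onto a subspace $\mathcal M$ is $P_{\mathcal M}$, and $\sigma_i$ is the $i$-th largest singular value. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Constants $C$ may depend on the dimensions and may change between occurrences.

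## 2. SecantSketch-Newton

The method runs AdaSketch-Newton and attempts a fast local phase whenever the residual is small. A phase that fails its test is discarded.

### 2.1 Outer Iteration

The outer iterates $\bar z_t=(\bar x_t,\bar\lambda_t)$ are those of Algorithm 1 of Hong et al. (2023), with backtracking from a unit stepsize. Let $\Gamma_t$ be $\Gamma(\bar z_t)$ with $H$ replaced by a symmetric modification $B_t$, and let $\Delta z_t=-\Gamma_t^{-1}\nabla\mathcal L(\bar z_t)$. The outer iterates satisfy
$$\bar z_{t+1}=\bar z_t+\alpha_t\tilde\Delta z_t,\qquad \alpha_t\in(0,1],\qquad \|\tilde\Delta z_t-\Delta z_t\|\le\|\Delta z_t\|/800. \tag{3}$$
The last inequality is derived at the start of the proof of their Lemma 3.7, with a factor $\delta_t$ in place of $1/800$. Their threshold $\delta_t^{\rm trial}$ keeps $\delta_t$ below $1/800$.

### 2.2 Combining Sketches and Secants

A phase started at $\bar z$ uses the radii
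$$\rho_j=\gamma^{\tau_p^j+j+2},\qquad\text{where}\quad \gamma=\|\nabla\mathcal L(\bar z)\|^{1/(\tau_p^p+p+3)}. \tag{4}$$
It is attempted only if $\gamma\le1/2$. By (2),
$$\gamma\rho_p=\|\nabla\mathcal L(\bar z)\|,\qquad \rho_{j+1}\le\gamma\rho_j,\qquad \rho_j\rho_{j-p}=\gamma^{j-p+1}\rho_{j+1}\quad(j\ge p). \tag{5}$$

The phase maintains *centers* $\hat z_j$, starting from $\hat z_0=\dots=\hat z_p=\bar z$. It makes its $j$-th query at
$$z_j=(x_j,\lambda_j)=\hat z_j+\rho_j(\zeta_j,0),$$
where the $\zeta_j$ are independent and uniform on the unit sphere of $\mathbb R^n$. The displacement is designed to dominate the error of the center. The secant direction then acts as one more random sketch column.

Query $j$ appends pairs of the form (direction, approximate image under $J$) to a list. If $j\ge1$, it first appends
$$s_{j-1}=\frac{x_{j-1}-x_j}{\rho_{j-1}},\qquad y_{j-1}=\frac{\nabla\mathcal L(x_{j-1},\lambda_{j-1})-\nabla\mathcal L(x_j,\lambda_{j-1})}{\rho_{j-1}}.$$
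It then appends $(u,J(z_j)u)$ for each column $u$ of $U_j$, scaled to unit length. These products are obtained from $\Gamma(z_j)S_j$ and $G(x_j)$.

For $j\ge p$, let the columns of $D_j$ and $Y_j$ hold the $n$ newest directions and their images. Since $(p+1)d+p\ge n$, they involve only the queries $j-p,\dots,j$. We set
$$\binom{\hat H_j}{\hat G_j}=Y_jD_j^{-1},\qquad \hat\Gamma_j=\begin{pmatrix}\hat H_j&\hat G_j^T\\ \hat G_j&0\end{pmatrix},\qquad \hat z_{j+1}=z_j-\hat\Gamma_j^{-1}\nabla\mathcal L(z_j). \tag{6}$$

### 2.3 Step Acceptance Condition

The step is accepted if both inverses in (6) exist and
$$\|\hat z_{j+1}-\hat z_j\|\le\rho_j/4,\qquad \|\nabla\mathcal L(z_j)\|\le\sqrt{\rho_j}. \tag{7}$$
Neither (4) nor (7) involves an unknown problem constant.

**Algorithm 1 (SecantSketch-Newton).** For $t=0,1,2,\dots$:

1. If $\nabla\mathcal L(\bar z_t)=0$, stop. Otherwise compute $\gamma$ from (4) with $\bar z=\bar z_t$.
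2. If $\gamma\le1/2$, run a phase from $\bar z_t$ with fresh randomness. For $j=0,1,2,\dots$:
   - make a Gaussian query at $z_j$ and update the list;
   - if $j\ge p$, compute (6), and abort the phase unless the step is accepted.
3. Compute $\bar z_{t+1}$ from $\bar z_t$ by one iteration of AdaSketch-Newton.

Consecutive matrices $D_j$ share $n-d-1$ columns, so $\hat\Gamma_j$ changes by a matrix of rank at most $2d+2$. After the first inversions in a phase, the Woodbury formula implements (6) in $O((n+m)^2d)$ flops. The full Hessian needed in Step 3 can be recovered from $\lceil n/d\rceil$ Gaussian queries, so the whole algorithm fits the query model.

## 3. Well-posedness and Global Convergence

Let $\{z^k\}$ list all outer iterates and all phase iterates $z_j$, in the order in which they are generated.

**Assumption 3.1.** The primal outer iterates $\bar x_t$ lie in a convex compact set on which the Hessians of $f$ and $c$ are Lipschitz.

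**Assumption 3.2.** There are constants $\xi_G,\xi_B,\Upsilon_B>0$ such that, for all $t$, we have $G(\bar x_t)G(\bar x_t)^T\succeq\xi_GI$, $\|B_t\|\le\Upsilon_B$, and $u^TB_tu\ge\xi_B\|u\|^2$ for $u\in\ker G(\bar x_t)$.

**Assumption 3.3.** The sketches used in Step 3 are i.i.d., and $\inf_{u\ne0}\mathbb P(S^Tu\ne0)>0$.

Hong et al. (2023, Lemmas 3.6–3.9 and Theorem 3.10) prove the following. *If Assumptions 3.1–3.3 hold and the multipliers $\bar\lambda_t$ lie in a compact set, then almost surely every outer iteration terminates and $\nabla\mathcal L(\bar z_t)\to0$.* The hypothesis on the multipliers is redundant.

**Lemma 3.4 (Bounded multipliers).** *Under Assumptions 3.1 and 3.2, $\|\bar\lambda_t\|$ is bounded by a deterministic constant.*

The acceptance condition controls each phase, whether or not it aborts.

**Lemma 3.5 (Behavior of a phase).** *Every iterate of a phase started at $\bar z$ satisfies $\|z_j-\bar z\|\le2\rho_0$. If the phase never aborts, it converges to a KKT point $z_\infty$, and*
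$$\rho_j/2\le\|z_j-z_\infty\|\le3\rho_j/2\qquad\text{for all }j.$$

**Theorem 3.6 (Global convergence).** *Under Assumptions 3.1–3.3, almost surely Algorithm 1 either stops at a KKT point or satisfies $\|\nabla\mathcal L(z^k)\|\to0$.*

## 4. Local Convergence

**Assumption 4.1.** The point $z^\star=(x^\star,\lambda^\star)$ is a KKT point, $\Gamma(z^\star)$ is nonsingular, and the Hessians of $f$ and $c$ are Lipschitz near $x^\star$.

**Lemma 4.2 (Success of a phase).** *Under Assumption 4.1, there is a neighborhood $\mathcal N$ of $z^\star$ such that, from any point of $\mathcal N\setminus\{z^\star\}$, a phase is attempted and, with probability at least $1/2$, never aborts.*

**Theorem 4.3 (Order $\tau_p$ with one sketch per iteration).** *Let Assumptions 3.1–3.3 and 4.1 hold. Almost surely, if $\{z^k\}$ is infinite and has $z^\star$ as a limit point, then:*

1. *All but finitely many iterations consist of one Gaussian query and $O((n+m)^2d)$ flops.*
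2. *The whole sequence converges to $z^\star$, and*
$$\lim_{k\to\infty}\frac{\log\|z^{k+1}-z^\star\|}{\log\|z^k-z^\star\|}=\tau_p.$$
3. *The number of queries needed to come within $\epsilon$ of $z^\star$ is $\log\log(1/\epsilon)/\log\tau_p+O(1)$ as $\epsilon\to0$, where the implied constant is random.*

Compared with Theorem 4.3 and Corollary 4.4 of Hong et al., the error now decays doubly exponentially in the number of sketches. We also do not assume third derivatives, convergence of the iterates, or that the Hessian modification vanishes.

## 5. Lower Bounds

We now allow any measurable randomized rule for choosing the query points $(x_k,\lambda_k)$, $k\ge1$. Memory and computation are unrestricted.

The hard problems are well conditioned. Let $c(x)$ consist of the last $m$ coordinates of $x$. Call $f\in C^3(\mathbb R^n)$ *tame* if
$$\|\nabla f(0)\|\le\tfrac1{10},\qquad \|\nabla^2f(x)-I\|\le\tfrac1{10},\qquad \|\nabla^3f(x)\|\le\tfrac1{10}\quad\text{for all }x.$$
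Problem (1) then has a unique solution $x^\star$, and $\|x^\star\|\le1$.

**Theorem 5.1 (Gaussian sketches).** *Suppose $n-m>p$. There is a distribution over tame objectives with the following property. For every method making Gaussian queries, almost surely, for each $\mu>\tau_p$ there is $M<\infty$ such that*
$$\|x_k-x^\star\|\ge\exp(-M\mu^k)\qquad\text{for all }k. \tag{8}$$

The distribution does not depend on the method. By Fubini's theorem, any given method obeys (8) almost surely on almost every fixed instance.

**Corollary 5.2 (Exact optimal order).** *Suppose $n-m>p$. On every tame problem, Algorithm 1 with unmodified Hessians almost surely comes within $\epsilon$ of $x^\star$ after at most*
$$(1+o(1))\frac{\log\log(1/\epsilon)}{\log\tau_p}$$
*queries. No method making Gaussian queries has this property with a smaller leading constant.*

The proof of Theorem 5.1 uses a hyperplane that contains the last $p$ query points and is parallel to their sketches. The curvature across this hyperplane is known only from older queries, and so only to their accuracy. The main step is to show that a method cannot align successive hyperplanes so as to make this uncertainty harmless.

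**Theorem 5.3 (Adaptive sketches and analytic problems).** *Let $d\ge0$ and $q=\lfloor(n-m)/(d+1)\rfloor\ge1$. Let $\bar\tau_q>1$ solve*
$$\frac1{\bar\tau_q}+\frac2{\bar\tau_q^{\,q}-1}=1.$$
*There is a distribution over entire tame objectives for which the conclusion of Theorem 5.1 holds, with $\bar\tau_q$ in place of $\tau_p$, for every method making adaptive queries.*

Substituting $\exp(a\log q/q)$ into the defining equations, with $a<1$ and with $a>1$, shows that
$$\log\bar\tau_q\sim\log\tau_q\sim\frac{\log q}q\qquad(q\to\infty).$$
The case $d=m=0$ covers all quasi-Newton and nonlinear conjugate gradient methods. Even on entire, strongly convex functions, none can guarantee an order above $1+(1+o(1))\log n/n$ per evaluation.

## 6. Conclusion

One sketch per iteration suffices for superlinear convergence on equality-constrained problems. With Gaussian sketches and $n-m>p$, the optimal order is exactly $\tau_p$.

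The results are asymptotic, and we report no experiments. The local phase stores dense matrices and does not monitor the merit function, so its limit is guaranteed only to be a KKT point. The exact order remains open (i) when $n-m\le p$, (ii) for adaptive sketches, and (iii) for smoother problem classes.

# Appendix

We use two elementary estimates, valid for all $\eta>0$.

**(P1)** If $\nu$ is uniform on the unit sphere of a subspace $\mathcal M\subseteq\mathbb R^n$ and $A$ is fixed, then $\mathbb P(\|A\nu\|<\eta\|AP_{\mathcal M}\|)\le C\eta$.

**(P2)** Let $X$ have at most $n$ rows and no more columns than rows. If its columns are independent, and are all standard Gaussian or all uniform on the sphere, then $\mathbb P(\sigma_{\min}(X)<\eta)+\mathbb P(\|X\|>1/\eta)\le C\eta$.

For (P1), project $\nu$ on a top right singular vector of $AP_{\mathcal M}$. For (P2), note that $\sqrt n\,\sigma_{\min}(X)$ is at least the smallest distance from a column to the span of the others. Markov's inequality handles $\|X\|$.

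## A. Proofs of Section 3

### A.1 Proof of Lemma 3.4

Assumption 3.2 bounds $\|\Gamma_t^{-1}\|$ uniformly (Hong et al., 2023, proof of Lemma 3.6). The Newton system can be written as
$$\Gamma_t\binom{\Delta x_t}{\bar\lambda_t+\Delta\lambda_t}=-\binom{\nabla f(\bar x_t)}{c(\bar x_t)}.$$
By Assumption 3.1, its solution has norm at most some constant $M$. Hence $\|\Delta z_t\|\le M+\|\bar\lambda_t\|$, and (3) gives
$$\|\bar\lambda_{t+1}\|\le(1-\alpha_t)\|\bar\lambda_t\|+\alpha_tM+\frac{\alpha_t(M+\|\bar\lambda_t\|)}{800}\le\Big(1-\frac{\alpha_t}2\Big)\|\bar\lambda_t\|+2\alpha_tM.$$
By induction, $\|\bar\lambda_t\|\le\|\bar\lambda_0\|\vee4M$. ∎

### A.2 Proof of Lemma 3.5

Since $\gamma\le1/2$, we have $\sum_{i\ge j}\rho_i\le2\rho_j$. The first $p+1$ centers equal $\bar z$, and a later center is used only after passing (7). So all centers in use satisfy $\|\hat z_i-\hat z_j\|\le\rho_j/2$ for $i\ge j$. Together with $\|z_j-\hat z_j\|=\rho_j$, this proves the first claim.

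If the phase never aborts, the centers converge to some $z_\infty$ with $\|\hat z_j-z_\infty\|\le\rho_j/2$. The two-sided bound follows, and the second inequality in (7) gives $\nabla\mathcal L(z_\infty)=0$. ∎

### A.3 Proof of Theorem 3.6

If some phase never aborts, apply Lemma 3.5. Otherwise, suppose the algorithm does not stop. The phases do not affect the outer iterates, so Lemma 3.4 and the quoted result of Hong et al. give $\nabla\mathcal L(\bar z_t)\to0$ almost surely. Then $\rho_0=\gamma^3\to0$. By Lemma 3.5, the distance from each phase iterate to the start of its phase tends to zero. The claim follows because $\nabla\mathcal L$ is uniformly continuous on bounded sets. ∎

## B. Proofs of Section 4

### B.1 Proof of Lemma 4.2

Write $\Gamma_\star=\Gamma(z^\star)$ and $J_\star=J(z^\star)$. Near $z^\star$,
$$\|J(z)-J_\star\|\le C\|z-z^\star\|,\qquad \|\nabla\mathcal L(z)-\Gamma_\star(z-z^\star)\|\le C\|z-z^\star\|^2, \tag{9}$$
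and $\|\nabla\mathcal L(z)\|$ is comparable to $\|z-z^\star\|$. Shrinking $\mathcal N$ makes $\gamma$ as small as we wish. No constant below depends on $\gamma$ or $j$.

Let $D_j^0$ be $D_j$ with each $s_i$ replaced by $\zeta_i$. Its columns are independent and uniform on the sphere, and it is defined whether or not the phase reaches step $j$. By (P2) and a union bound, there is a constant $R$ such that, with probability at least $1/2$,
$$\|(D_j^0)^{-1}\|\le R(j+1)^2\qquad\text{for all }j\ge p.$$
We work on this event.

Put $\epsilon_j=\sqrt\gamma\,(j+1)^{-2}$. For small $\gamma$, we have
$$\rho_{j+1}/\rho_j=\gamma^{1+(\tau_p-1)\tau_p^j}\le\epsilon_j\qquad\text{for every }j.$$
We prove by induction that all steps are accepted and that
$$\|\hat z_j-z^\star\|\le\epsilon_j\rho_j. \tag{10}$$
For $j\le p$, (10) follows from $\|\bar z-z^\star\|\le C\gamma\rho_p$.

Suppose (10) holds up to some $j\ge p$. Then $\|z_i-z^\star\|\le2\rho_i$ for $i\le j$. For $i<j$,
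$$\|s_i-\zeta_i\|=\|\hat x_i-x_{i+1}\|/\rho_i\le\epsilon_i+2\rho_{i+1}/\rho_i\le3\epsilon_i.$$
Only indices $i\ge j-p$ occur in $D_j$, so $\|D_j-D_j^0\|\le C\sqrt\gamma\,(j+1)^{-2}$. For small $\gamma$, this gives $\|D_j^{-1}\|\le2R(j+1)^2$.

Next, $y_i=\int_0^1J(x_{i+1}+t(x_i-x_{i+1}),\lambda_i)\,s_i\,dt$. By (9), every column of $Y_j-J_\star D_j$ therefore has norm at most $C\rho_{j-p}$, and
$$\|\hat\Gamma_j-\Gamma_\star\|\le C(j+1)^2\rho_{j-p}.$$
The right side tends to zero with $\gamma$, uniformly in $j$, so $\|\hat\Gamma_j^{-1}\|\le C$. Using (6), (9) and (5), we obtain
$$\|\hat z_{j+1}-z^\star\|\le C\big(\|\hat\Gamma_j-\Gamma_\star\|\rho_j+\rho_j^2\big)\le C(j+1)^2\gamma^{j-p+1}\rho_{j+1}.$$
For small $\gamma$, this is at most $\epsilon_{j+1}\rho_{j+1}$, uniformly in $j\ge p$. Finally,
$$\|\hat z_{j+1}-\hat z_j\|\le2\sqrt\gamma\,\rho_j\le\rho_j/4,\qquad \|\nabla\mathcal L(z_j)\|\le C\rho_j\le\sqrt{\rho_j}.$$
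So the step is accepted. ∎

### B.2 Proof of Theorem 4.3

Each phase uses fresh randomness. By Lemma 4.2, the probability that at least $i$ phases start in $\mathcal N$ and abort is at most $2^{-i}$. Almost surely, only finitely many do so.

Suppose $z^\star$ is a limit point and every phase aborts. By the proof of Theorem 3.6, $z^\star$ is then a limit point of the outer iterates. Infinitely many phases therefore start in $\mathcal N$ and abort, which is a null event.

Hence some phase never aborts, and its limit must be $z^\star$. All three claims now follow from Lemma 3.5, the identity $\log\rho_j=(\tau_p^j+j+2)\log\gamma$, and the operation count in Section 2.3. ∎

## C. Proofs of Section 5

### C.1 Invisible Perturbations

Let $T=\{x:c(x)=0\}$, and let the columns of $Z$ be an orthonormal basis of $T$. For a tame $g$ with constrained minimizer $x^\star(g)$, define
$$K(g)=Z\big(Z^T\nabla^2g(x^\star(g))Z\big)^{-1}Z^T.$$
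Then $\frac23P_T\preceq K\preceq2P_T$. Along a tame family $g+th$, the implicit function theorem gives
$$\frac{d}{dt}x^\star=-K\,\nabla h(x^\star). \tag{11}$$

Since $c$ is linear and known, answer $i$ amounts to $f(x_i)$, $\nabla f(x_i)$ and $\nabla^2f(x_i)U_i$. Call $h$ *invisible* to query $i$ if these three quantities vanish for $h$. An affine function $\ell$ *annihilates* query $i$ if $\ell(x_i)=0$ and $\nabla\ell^TU_i=0$. By the product rule, any smooth multiple of a product of two such functions is invisible to that query.

Both hard distributions are built from a series
$$f=\tfrac12\|x\|^2+\sum_i\xi_ie_i$$
with fixed functions $e_i$ and independent standard Gaussian coefficients $\xi_i$. We identify a series with its coefficients. We extend the method arbitrarily to objectives that are not tame. The *seed* collects all randomness other than $f$, including the Gaussian sketches and the auxiliary variables used below.

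**Lemma C.1.** *Let $I$ be a finite index set. Let $\mathcal F$ be generated by the seed, the coefficients outside $I$, and the first $k$ answers. Let $h=\sum_{i\in I}v_ie_i$, with $0<\|v\|\le1$, and a set $\mathcal B$ of series be $\mathcal F$-measurable. Suppose that, whenever $\mathcal B\neq\emptyset$, $h$ is invisible to the first $k$ queries and*
$$g\in\mathcal B,\quad \eta<t\le1\quad\Longrightarrow\quad g+th\notin\mathcal B.$$
*Then $\mathbb P(f\in\mathcal B)\le2\eta$.*

*Proof.* Fix the seed and the coefficients outside $I$. Each answer is then an affine function of $\xi_I$, selected by the earlier answers. By induction, the law of $\xi_I$ given $\mathcal F$ is a standard Gaussian conditioned on an affine subspace. Invisibility says that $v$ is parallel to this subspace.

Condition also on the component of $\xi_I$ orthogonal to $v$. Then $f=g_0+th$ with $t\sim N(0,\|v\|^{-2})$. The set $\{t:g_0+th\in\mathcal B\}$ meets each interval $[i,i+1]$, $i\in\mathbb Z$, in a set of diameter at most $\eta$. The density of $t$ is unimodal and at most $1/2$, so its suprema over these intervals sum to at most $2$. ∎

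For nonnegative random sequences, write $X_k\succsim Y_k$ if almost surely there is a finite, possibly random, $C$ with $X_k\ge(k+2)^{-C}Y_k$ for all $k\ge0$. This relation is transitive and is preserved under products. By a union bound, it holds whenever $\mathbb P(X_k<\eta Y_k)\le C\eta^a$ for fixed $C,a>0$ and all $k$ and $\eta$.

### C.2 Proof of Theorem 5.1

**The distribution.** Fix a smooth $\phi$ that equals $1$ on $[-2,2]^n$ and is supported in $(-3,3)^n$. For each level $j\ge1$, grid point $a\in2^{-j}\mathbb Z^n\cap[-1,1]^n$, and multi-index $\alpha$ with $|\alpha|\le2$, put
$$e_{j,a,\alpha}(x)=\varepsilon j^{-3}8^{-j}\phi(\tilde x)\,\tilde x^\alpha,\qquad \tilde x=2^j(x-a).$$
Let $\mathcal E$ be the event that $|\xi_{j,a,\alpha}|\le j$ for all indices. Since $\sum_j2^{jn}e^{-j^2/2}<\infty$, we have $\mathbb P(\mathcal E)>0$, and almost surely only finitely many of these bounds fail.

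The supports at each level have bounded overlap. If the level-$j$ coefficients are at most $j+1$ in absolute value, that level contributes at most $C\varepsilon j^{-2}2^{-(3-i)j}$ to the $i$-th derivative, for $i\le3$. So $f\in C^3$ almost surely.

Fix $\varepsilon\in(0,1]$ small enough that every series $g$ with these relaxed coefficient bounds is tame and satisfies
$$\|x^\star(g)-x^\star(g_{<j})\|\le2^{-j-1}\qquad\text{for all }j. \tag{12}$$
Here $g_{<j}$ omits the levels $j,j+1,\dots$. Inequality (12) follows from strong convexity, because the omitted gradient is at most $C\varepsilon4^{-j}$. The hard distribution is the law of $f$ given $\mathcal E$.

**The hyperplanes.** Add dummy queries with indices $1-p,\dots,0$ at $x=0$. They have fresh Gaussian sketches and receive no answers. For $k\ge0$, let
$$\mathcal M_k=\{x_i-x_k,\ \text{columns of }U_i\ :\ k-p<i<k\}^\perp.$$
This subspace is determined before $U_k$ is drawn. Its dimension is at least $n-(p-1)(d+1)\ge d+1$.

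Draw a uniformly random $(d+1)$-dimensional subspace $\mathcal R_k\subseteq\mathcal M_k$. Let $\nu_k$ be the unit vector in $\mathcal R_k$ orthogonal to the columns of $U_k$, with a random sign. By rotation invariance, $\nu_k$ is uniform on the sphere of $\mathcal M_k$, given $f$ and the past. Define
$$\ell_k(x)=\nu_k^T(x-x_k),\qquad \kappa_k=|\nu_{k+1}^TK\nu_k|.$$
The function $\ell_k$ annihilates the queries $k-p+1,\dots,k$. Both $\ell_k$ and $\ell_{k+1}$ are determined by the seed and the first $k$ answers.

**Lemma C.2 (Transversality).** *Fix a tame $f$. Almost surely there is $C$ such that, for every $k\ge0$,*
$$\kappa_k\ge(k+2)^{-C}\qquad\text{or}\qquad|\ell_{k+1}(x^\star)|\ge(k+2)^{-C}|\ell_k(x^\star)|.$$

*Proof.* If $p=1$, then $\mathcal M_k=\mathbb R^n$, and (P1) gives $\kappa_k\succsim\|K\nu_k\|\succsim1$. Assume now that $p\ge2$.

*Step 1.* Let $\mathcal V$ be the orthogonal complement of the columns of $U_{k-p+1},\dots,U_{k-1}$. It is a uniformly random subspace of dimension $n-(p-1)d\ge p+1$. We can therefore realize it so that it contains the range of an $n\times(p+1)$ Gaussian matrix $X$. Since $n-m\ge p+1$, (P2) gives
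$$\sigma_{p+1}(P_{\mathcal V}KP_{\mathcal V})\ge\tfrac23\,\sigma_{\min}(Z^TX)^2/\|X\|^2\succsim1.$$
The codimension of $\mathcal M_k$ in $\mathcal V$ is at most $p-1$. Cauchy interlacing yields
$$\sigma_2(P_{\mathcal M_k}KP_{\mathcal M_k})\succsim1. \tag{13}$$

*Step 2.* Define $\mathcal O\supseteq\mathcal M_k$ in the same way as $\mathcal M_k$, but omit the oldest index $i=k-p+1$. Then $\dim\mathcal O\ge2d+2$. Write
$$P_{\mathcal O}(x^\star-x_k)=\omega y,\qquad w=P_{\mathcal O}K\nu_k,$$
with a unit vector $y\in\mathcal O$ and $\omega\ge0$. The vector $y$ is determined before $\mathcal R_k$ and $U_k$ are drawn. Since $\nu_k\in\mathcal O$, we have $\omega\ge|\ell_k(x^\star)|$.

The norm of $(I-yy^T)P_{\mathcal O}KP_{\mathcal M_k}$ is at least the left side of (13). So is $\|K^{1/2}P_{\mathcal M_k}\|^2$. Hence (P1) gives
$$\operatorname{dist}(w,\mathbb Ry)\succsim1,\qquad \nu_k^Tw=\|K^{1/2}\nu_k\|^2\succsim1.$$
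Put $v=y-(\nu_k^Ty/\nu_k^Tw)\,w$. Then $v\perp\nu_k$. Since $\|w\|\le2$,
$$\|v\|\ge\operatorname{dist}(y,\mathbb Rw)=\operatorname{dist}(w,\mathbb Ry)/\|w\|\succsim1.$$

*Step 3.* Let $\mathcal O'$ be the subspace of $\mathcal O$ orthogonal to the columns of $U_k$, with projector $P'$. Let $\Pi$ project onto $\mathcal O\cap(\mathcal R_k+\mathbb Rv)^\perp$, which has dimension at least $d$.

The vector $v$ depends on $U_k$ only through $P_{\mathcal R_k}U_k$. Given the past, $\mathcal R_k$, $P_{\mathcal R_k}U_k$ and $\nu_k$, the matrix $\Pi U_k$ is therefore standard Gaussian on the range of $\Pi$.

Write $P'v=v-P_{\mathcal O}U_kb$ with $b\in\mathbb R^d$. Applying $\Pi$ gives $\sigma_d(\Pi U_k)\|b\|\le\|P'v\|$. Also $\|v\|\le\|P'v\|+\|U_k\|\|b\|$. By (P2), $\|P'v\|\succsim\|v\|\succsim1$.

The pairs $(P'y,P'w)$ and $(P'v,P'w)$ span parallelograms of equal area. Since $\nu_k\in\mathcal O'$ and $\nu_k\perp P'v$, this area is at least $\|P'v\|\,\nu_k^Tw\succsim1$. As $\|[y,w]\|\le3$, we conclude that $\sigma_2(P'[y,w])\succsim1$.

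*Step 4.* We have $\mathcal M_{k+1}=\mathcal O'\cap(x_{k+1}-x_k)^\perp$. Whatever $x_{k+1}$ the method chooses, this subspace has codimension at most one in $\mathcal O'$. Hence
$$\|P_{\mathcal M_{k+1}}[y,w]\|\ge\sigma_2(P'[y,w])\succsim1.$$
By (P1), $|\nu_{k+1}^Ty|\vee|\nu_{k+1}^Tw|\succsim1$. Finally, $|\nu_{k+1}^Tw|=\kappa_k$ and $\ell_{k+1}(x^\star)=\nu_{k+1}^T(x^\star-x_k)=\omega\,\nu_{k+1}^Ty$. ∎

**Lemma C.3 (Unobserved curvature).** *There is a constant $C_1\ge5\sqrt n$ with the following property. Almost surely on $\mathcal E$, there is $C$ such that, for all $k\ge0$ and $j\ge1$: if $\kappa_k\ge C_12^{-j}$ and $\|x_i-x^\star\|\ge C_12^{-j}$ for $1\le i\le k-p$, then*
$$|\ell_{k+1}(x^\star)|\ge(k+2)^{-C}\,j^{-5}\,\kappa_k\,2^{-j}\big(2^{-j}\wedge|\ell_k(x^\star)|\big).$$

*Proof.* Fix $k$ and $j$. We apply Lemma C.1 with $I$ the set of level-$j$ indices. If the coefficients below level $j$ violate the bounds of $\mathcal E$, set $\mathcal B=\emptyset$. Otherwise, let $a$ be a level-$j$ grid point nearest to $x^\star(f_{<j})$, and let $Q=a+2^{-j}[-3,3]^n$. The point $a$ does not depend on $\xi_I$. If $Q$ contains some $x_i$ with $1\le i\le k-p$, again set $\mathcal B=\emptyset$.

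In the remaining case, define
$$h(x)=\frac{\varepsilon j^{-3}8^{-j}}{16n}\,\phi(\tilde x)\times\begin{cases}(2^j\ell_k(x))^2,&\text{if }\{\ell_k=0\}\text{ meets }Q,\\ \nu_k^T\tilde x,&\text{otherwise.}\end{cases}$$
In the first case, $2^j\ell_k(x)=\nu_k^T\tilde x+2^j\ell_k(a)$ with $|2^j\ell_k(a)|\le3\sqrt n$. In both cases, the coefficient vector of $h$ therefore has norm at most one.

The function $h$ is invisible to the first $k$ queries. The queries up to $k-p$ lie outside $Q$. The last $p$ queries are annihilated by $\ell_k$, which gives invisibility in the first case and places them outside $Q$ in the second.

Let $g\in\mathcal E$ agree with $f$ outside $I$, and let $0\le t\le1$. By (12), $x^\star(g+th)$ lies in $a+2^{-j}[-1,1]^n$. Near this cube, $\nabla h=u\,\nu_k$ for an affine function $u$ satisfying
$$\|\nabla u\|\le\frac1{16},\qquad |u(x)|\ge\frac{\varepsilon}{16n}\,j^{-3}2^{-j}\big(2^{-j}\wedge|\ell_k(x)|\big). \tag{14}$$
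Evaluate $u$ and $\ell_{k+1}$ at $x^\star(g+th)$. By (11),
$$\frac{du}{dt}=-u\,\nabla u^TK\nu_k,\qquad \frac{d\ell_{k+1}}{dt}=-u\,\nu_{k+1}^TK\nu_k.$$
The first equation shows that $u$ keeps its sign and changes by a factor of at most $2$.

Moreover, $\|\nabla^2h\|\le C2^{-j}$, and the minimizer moves by at most $2\sqrt n\,2^{-j}$. We can therefore choose $C_1\ge5\sqrt n$, depending only on $n$ and $\phi$, such that
$$\|K(g+th)-K(g)\|\le C_12^{-j}/2.$$

Let $\mathcal B$ consist of those $g$ as above for which
$$\kappa_k(g)\ge C_12^{-j}\qquad\text{and}\qquad|\ell_{k+1}(x^\star(g))|<\eta\,\kappa_k(g)\,|u(x^\star(g))|.$$
Here $\nu_k$, $\nu_{k+1}$ and $\ell_{k+1}$ are held fixed as $g$ varies.

Take $g\in\mathcal B$ and put $A=\kappa_k(g)|u(x^\star(g))|$. Along $g+th$, the value of $\ell_{k+1}$ is monotone and changes at rate at least $A/4$, while $\kappa_k|u|$ stays at most $3A$. Hence $g+th\notin\mathcal B$ for $16\eta<t\le1$. Lemma C.1 gives $\mathbb P(f\in\mathcal B)\le32\eta$.

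Take $\eta=(k+2)^{-C}j^{-2}$. The sum of these probabilities over $k$ and $j$ tends to zero as $C\to\infty$. So almost surely, for some $C$, none of these events occurs.

Under the hypotheses of the lemma, $Q$ contains no $x_i$ with $1\le i\le k-p$, because $Q$ lies within $4\sqrt n\,2^{-j}$ of $x^\star$. The claim now follows from (14), after enlarging $C$. ∎

**Completing the proof.** Put
$$\beta_k=1\wedge\min_{0\le i\le k}|\ell_i(x^\star)|,$$
and set $\beta_k=\beta_0$ for $k<0$. Then $\|x_i-x^\star\|\ge\beta_k$ for $1\le i\le k$.

Almost surely $\beta_0>0$. Indeed, $\nu_0$ is uniform on the sphere and independent of $f$, and $x^\star\ne0$ because $\partial_1f(0)$ is a nondegenerate Gaussian variable.

Fix an outcome in $\mathcal E$ for which both lemmas hold with a common constant $C$, and let $\delta_k=(k+2)^{-C}$. Suppose $\beta_k>0$. By Lemma C.2, either $\beta_{k+1}\ge\delta_k\beta_k$ or $\kappa_k\ge\delta_k$.

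In the second case, let $j$ be the least integer with $C_12^{-j}\le\delta_k\beta_{k-p}$. Lemma C.3 applies. Since $\beta_k\le\beta_{k-p}$, it gives
$$\beta_{k+1}\ge(2C_1)^{-2}\,\delta_k^4\,j^{-5}\,\beta_{k-p}\,\beta_k.$$

In both cases, the numbers $L_k=-\log\beta_k$ are finite and satisfy
$$L_{k+1}\le L_k+L_{k-p}+C'\log(k+2+L_{k-p}).$$
Given $\mu>\tau_p$, choose $\theta>0$ with $\mu^{-1}+(1+\theta)\mu^{-p-1}<1$. Then
$$L_{k+1}\le L_k+(1+\theta)L_{k-p}+C''(k+1).$$
Induction gives $L_k\le M\mu^k$ for a sufficiently large $M$, which proves (8). ∎

### C.3 Proof of Corollary 5.2

The lower bound follows from (8). For the upper bound, Assumptions 3.2 and 4.1 clearly hold, and Gaussian sketches satisfy Assumption 3.3. It remains to check Assumption 3.1.

When $H=I$, the eigenvalues of the KKT matrix lie in $\{1,(1\pm\sqrt5)/2\}$. For tame $f$, it follows that $\|\Gamma(z)^{-1}\|\le2$ and $\|\Gamma(z)-\Gamma(z')\|\le1/5$ for all $z,z'$. Thus
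$$\|\bar z_t+\Delta z_t-z^\star\|\le\tfrac25\|\bar z_t-z^\star\|.$$
By (3) and convexity of the norm, $\|\bar z_t-z^\star\|$ is nonincreasing, so Assumption 3.1 holds. By Theorem 3.6, the algorithm either stops at the unique KKT point or has it as a limit point. In the second case, Theorem 4.3 applies. ∎

### C.4 Proof of Theorem 5.3

**The distribution.** For each multi-index $\alpha$, put
$$e_\alpha(x)=\varepsilon e^{-\|x\|^2}x^\alpha/\alpha!.$$
The series $f$ is almost surely entire. Let $\mathcal E$ be the event that $|\xi_\alpha|\le2^{|\alpha|}$ for all $\alpha$. It has positive probability.

If $|\xi_\alpha|\le2^{|\alpha|}+1$ for all $\alpha$, then $\sum\xi_\alpha x^\alpha/\alpha!$ and its first three derivatives are bounded by $Ce^{2\|x\|_1}$. We can therefore fix $\varepsilon$ so that, for all such coefficients, the first three derivatives of $\sum\xi_\alpha e_\alpha$ are everywhere at most $1/10$. The hard distribution is the law of $f$ given $\mathcal E$.

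**The perturbation.** For $k\ge1$, choose a unit vector $\nu_k\in T$, measurably, so that $\ell_k(x)=\nu_k^T(x-x_k)$ annihilates every query $i\ge1$ with $k-q<i\le k$. This imposes at most $q(d+1)-1<n-m$ linear conditions, so such a vector exists. Define
$$\bar\ell_k=\frac{\ell_k}{1\vee|\nu_k^Tx_k|},\qquad b_k=1\wedge|\ell_k(x^\star)|,$$
and let $\bar\ell_0=b_0=1$. Since $\|x^\star\|\le1$, we have $|\bar\ell_k(x^\star)|\ge b_k/2$.

Fix $k\ge0$. If $|\nu_{k+1}^Tx_{k+1}|>2$, then $b_{k+1}=1$, and we set $\mathcal B=\emptyset$. Otherwise, put
$$u=\frac{\varepsilon e^{-\|x\|^2}}{(n+2)^{2k+2}(2k+2)!}\ \bar\ell_k\prod_{1\le i\le k/q}\bar\ell_{k+1-iq}^{\,2},\qquad h=\ell_{k+1}u.$$
The function $h$ is determined by the seed and the first $k$ answers. It is invisible to the first $k$ queries: both $\ell_{k+1}$ and $\ell_k$ annihilate the queries $k-q+2,\dots,k$, and each earlier query is annihilated by a squared factor.

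There are at most $2k+2$ affine factors, and the coefficients of each have absolute sum at most $n+2$. So the coefficient vectors of $h$ and $u$ in the basis $\{e_\alpha\}$ have norm at most one. In particular, $\|\nabla u\|\le1/10$, and $g+th$ is tame for $g\in\mathcal E$ and $0\le t\le1$.

**One step.** For $\eta\le1/2$, let
$$\mathcal B=\{g\in\mathcal E:\ |\ell_{k+1}(x^\star(g))|<\eta\,|u(x^\star(g))|\}.$$
Take $g\in\mathcal B$, and evaluate $u$ and $R=\ell_{k+1}/u$ at $x^\star(g+th)$. Since $\nabla h=u(\nu_{k+1}+R\nabla u)$, equation (11) gives
$$\frac{du}{dt}=-u\,\nabla u^TK(\nu_{k+1}+R\nabla u),\qquad \frac{dR}{dt}=-\nu_{k+1}^TK\nu_{k+1}+R^2\,\nabla u^TK\nabla u.$$
While $|R|\le3$, the first equation keeps $u$ away from zero. The second gives $-2\le dR/dt\le-1/3$, because $\nu_{k+1}\in T$. Since $|R(0)|<1/2$, these bounds hold on all of $[0,1]$.

Hence $g+th\notin\mathcal B$ for $6\eta<t\le1$. Lemma C.1, with $I=\{\alpha:|\alpha|\le2k+2\}$, gives $\mathbb P(f\in\mathcal B)\le12\eta$.

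**Completing the proof.** Take $\eta=(k+2)^{-C}$, sum over $k$, and let $C\to\infty$. Almost surely on $\mathcal E$, the numbers $L_k=-\log b_k$ are then finite and satisfy, for some finite $C'$,
$$L_{k+1}\le L_k+2\sum_{1\le i\le k/q}L_{k+1-iq}+C'(k+1)^2\qquad(k\ge0).$$
If $\mu>\bar\tau_q$, then $\mu^{-1}+2/(\mu^q-1)<1$. Induction gives $L_k\le M\mu^k$ for a sufficiently large $M$. Since $\|x_k-x^\star\|\ge b_k$, this proves the theorem. ∎
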